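# A SUBPOLYNOMIAL BOUND IN γ/δ FOR THE DISTANCE BETWEEN BASIC FEASIBLE SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract** Kitahara and Mizuno show that Dantzig's simplex method can generate γ/δ basic feasible solutions, where γ and δ are the largest and the smallest positive entries of such solutions. We prove that the feasible region always contains paths whose length grows far more slowly in this ratio. For a standard form LP with $m\ge2$ equality constraints, any two basic feasible solutions are joined by a path of at most
$$m^{O\left(\sqrt{\log(2+\log_m(\gamma/\delta))}\right)}$$
edges. Hence, for every fixed $\varepsilon>0$, the diameter is at most a polynomial in $m$ times $(\gamma/\delta)^\varepsilon$. Likewise, a pointed polyhedron given by $n$ integer inequalities has diameter at most a polynomial in $n$ times $\Delta^\varepsilon$, where $\Delta$ bounds the subdeterminants of the coefficient matrix augmented by the right hand side. Degenerate and unbounded regions are allowed. These are existence results: the paths need not be monotone, and we do not give a pivoting rule.

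**Keywords:** Linear programming, simplex method, basic feasible solutions, diameter of polyhedra, subdeterminants

## 1. Introduction

Kitahara and Mizuno [8] study the simplex method on the feasible region
$$P=\{x\in\mathbb R^n: Ax=b,\ x\ge0\},\qquad A\in\mathbb R^{m\times n},\tag{1.1}$$
of a standard form LP. Suppose that every positive entry of every BFS (basic feasible solution) lies in $[\delta,\gamma]$, and put $\kappa=\gamma/\delta$. Write $M(m,n,\delta,\gamma)$ for the worst-case number of distinct BFSs that Dantzig's rule generates on such problems. They prove
$$M(m,n,\delta,\gamma)\le n\lceil m\kappa\log(m\kappa)\rceil.\tag{1.2}$$
In [6, 7] they use a variant of Klee–Minty's LP to show that the factor $\kappa$ is necessary. In particular, $M(m,2m,\delta,\gamma)\ge(\kappa-1)/2$ whenever $2\le\kappa\le2^m-1$.

This lower bound concerns a particular rule. It leaves open whether a large ratio can force every method that follows edges to take $\kappa$ steps, or some fixed power of $\kappa$. To study this question, let $D(m,n,\delta,\gamma)$ be the largest diameter of the graph of vertices and edges of $P$ over the same class of problems. Every vertex is the unique optimum of some objective, so the right hand side of (1.2) also bounds $D$.

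Two kinds of diameter bounds are known. Those of the first kind are polynomial in the size of the problem and in a numerical parameter. Besides (1.2), they include the bound of Kleinschmidt and Onn [9], which is linear in the range of the coordinates of a lattice polytope. The bounds of Bonifas et al. [1] and Dadush and Hähnle [2] are nearly quadratic in the largest subdeterminant of the coefficient matrix, and that of Ekbatani, Natura and Végh [4] is nearly linear in its circuit imbalance. Narayanan, Shah and Srivastava [13] obtain a bound nearly linear in the subdeterminants of the augmented matrix. Each of these grows at least like a fixed power of its parameter.

Bounds of the second kind ignore the numerical data and are quasi-polynomial. For a pointed polyhedron of dimension $d$ with $n$ facets, Kalai and Kleitman [5] prove the bound
$$n^{2+\log_2d}.\tag{1.3}$$
It has been refined by Todd [15], Sukegawa [14], and Liu, Ge and Ye [12]. For $n=2d$ the refined exponents are still of order $\log d$.

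In this paper we prove that there is an absolute constant $C$ such that, for $m\ge2$,
$$D(m,n,\delta,\gamma)\le m^{C\sqrt{\log_2(2+\log_m\kappa)}}.\tag{1.4}$$
It follows that
$$D(m,n,\delta,\gamma)\le m^{O(\sqrt{\log(2/\varepsilon)})}\,\kappa^{\varepsilon}\qquad\text{for every }\varepsilon\in(0,1].\tag{1.5}$$
Thus the diameter is $\kappa^{o(1)}$ as soon as $\kappa$ is superpolynomial in $m$. For example, if $n=2m$ and $\kappa=m^{\log m}$, then (1.2), (1.3) and the refinements of (1.3) give $m^{\Theta(\log m)}$, while (1.4) gives $m^{O(\sqrt{\log\log m})}$. We also obtain the analogue of (1.5) for subdeterminants. Unlike the bounds in [1, 2, 4], it depends on the right hand side. Our constant $C$ is large, and we make no attempt to optimize it.

From Kalai and Kleitman [5], in the formulation of Eisenbrand et al. [3], we take the idea of arranging the vertices in layers by distance and comparing the two ends of a range of layers. Their argument passes to a facet that meets both ends, so it treats one variable at a time. We instead add an inequality that holds at both ends, obtained from the gradient of a concave function. One such inequality controls many variables at once. We need only $O(\log m)$ of them, so the new edges they create lie in faces of $P$ of dimension $O(\log m)$. These faces have polynomial diameter by Larman's theorem [11].

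## 2. Windows of the Feasible Region

In Sections 2–4 the number of equations plays no role. We assume $n\ge2$ and scale $P$ so that $\delta=1$ and $\gamma=\kappa$.

We use two published bounds for a pointed polyhedron of dimension at most $d$, where $d\ge1$, with at most $n$ facets. Its diameter is at most (1.3) by [5]. Its diameter is also at most $2^dn$ by [11]; see [3, 10] for unbounded polyhedra.

Fix a vertex $x^0$ of $P$ and positive integers $K$ and $N$. Let $X$ be the union of the faces of $P$ of dimension at most $K+1$. For $x\in X$, the smallest face containing $x$ is
$$F(x)=\{y\in P: y_j=0\text{ whenever }x_j=0\}.$$
Let $h(x)$ be the least graph distance from $x^0$ to a vertex of $F(x)$. Put $G=2^{K+1}n$. Larman's bound gives
$$|h(x)-h(y)|\le G\quad\text{if $x$ and $y$ lie in a common face of dimension at most }K+1.\tag{2.1}$$

For $1\le k\le K$, put $\ell_k=5G(3N)^{K-k}$. A *window of depth $k$* is a set
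$$S=\{x\in X\cap Q:\alpha\le h(x)\le\beta\},$$
given together with $Q$, $\alpha$ and $\beta$, where

- $Q$ is bounded and is the intersection of $P$ with $k$ closed half-spaces,
- $\beta-\alpha=\ell_k$,
- $X\cap Q$ contains a point with $h\le\alpha$ and a point with $h\ge\beta$.

We count $\mathbb R^n$ itself as a half-space.

**Lemma 2.1.** *For a window $S$, every closed subinterval of $[\alpha,\beta]$ of length at least $G$ contains $h(x)$ for some $x\in S$.*

*Proof.* Let $z$ be a relative interior point of an edge $e$ of $Q$. Intersect the affine hull of $F(z)$ with the boundaries of those of the $k$ half-spaces that are tight at $z$. The resulting affine space has dimension at least $\dim F(z)-k$. A neighborhood of $z$ in this space lies in $Q$, and hence in $e$. Therefore $\dim F(z)\le k+1$. Since $e\subseteq F(z)$, every edge of $Q$ lies in a face of $P$ of dimension at most $K+1$.

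For $x\in X\cap Q$, the set $F(x)\cap Q$ is a nonempty face of $Q$, so it contains a vertex of $Q$. The graph of $Q$ is connected. By (2.1), any two points of $X\cap Q$ are therefore joined by a sequence in $X\cap Q$ along which $h$ changes by at most $G$ per step. Such a sequence from a point with $h\le\alpha$ to a point with $h\ge\beta$ cannot skip the given subinterval. □

The next lemma is our only way of constructing smaller windows.

**Lemma 2.2.** *Let $S$ be a window of depth $k<K$, and let $\Phi:S\times S\to\mathbb R$ take its values in an interval of length $H>0$. Then there are $u,v\in S$ with the following property. For every closed half-space $\mathcal H$ containing $u$ and $v$, there are windows $S_1,S_2\subseteq S\cap\mathcal H$ of depth $k+1$ such that*
$$\Phi(x,y)\ge\Phi(u,v)-\frac{2H}{N}\qquad\text{for all }x\in S_1\cup\{u\},\ y\in S_2\cup\{v\}.\tag{2.2}$$

*Proof.* Put $\ell=\ell_{k+1}$, so that $\beta-\alpha=3N\ell$. For $i=1,\dots,N+1$, define
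$$\Phi_i=\inf\{\Phi(x,y):x,y\in S,\ h(x)\le\alpha+i\ell,\ h(y)\ge\beta-i\ell\}.$$
These sets of pairs are nonempty by Lemma 2.1. The sequence $\Phi_i$ is nonincreasing and drops by at most $H$ in total. Hence $\Phi_i-\Phi_{i+1}\le H/N$ for some $i\le N$. Choose a pair $(u,v)$ admissible for $\Phi_i$ with $\Phi(u,v)\le\Phi_i+H/N$.

Given $\mathcal H$, define $S_1$ and $S_2$ by the polytope $Q\cap\mathcal H$ and the intervals
$$[\alpha+i\ell,\ \alpha+(i+1)\ell]\quad\text{and}\quad[\beta-(i+1)\ell,\ \beta-i\ell].$$
Since $2i+1\le3N$, both intervals lie in $[h(u),h(v)]$. As $u,v\in X\cap Q\cap\mathcal H$, both sets are windows. Every pair in (2.2) is admissible for $\Phi_{i+1}$, and $\Phi_{i+1}\ge\Phi(u,v)-2H/N$. □

## 3. Shrinking a Window

We first illustrate Lemma 2.2 in a simple case. Suppose that $\|x\|\le r$ on $S$, and take $\Phi(x,y)=-\|x+y\|^2$. Let $u,v$ be given by the lemma, and put $w=-2(u+v)$. By symmetry we may suppose $w^\top v\le w^\top u$, and then the half-space $w^\top x\le w^\top u$ contains both points. From
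$$\Phi(x,v)=\Phi(u,v)+w^\top(x-u)-\|x-u\|^2$$
we get $\|x-u\|^2\le8r^2/N$ on $S_1$. So the radius is divided by $\sqrt{N/8}$, while the range of layers is divided by $3N$.

Repeating this step until the radius is well below $1$ would cost a fixed power of $\kappa$. To avoid that cost, we measure each variable relative to its own order of magnitude.

From now on, fix an integer $s\ge30$ and put
$$R=2^s,\qquad N=R^8,\qquad\Lambda=R^s,\qquad\mu=s/\Lambda.\tag{3.1}$$
Then $\mu\le1/2$ and $R^{2\mu}\le2$. For $r\ge0$, let $\psi(r)=(\sqrt r-1)^2$. This function is convex and satisfies
$$\psi(r)\le1+r,\qquad r\le2+2\psi(r),\qquad\psi(r)\ge\tfrac14\ \ (r\le\tfrac14),\qquad\psi(r)\ge\tfrac r4\ \ (r\ge4).\tag{3.2}$$

We say that a window $S$ has *size at most $W$* if there is a positive vector $p\in\mathbb R^n$ such that every $x\in S$ satisfies
$$\sum_{j=1}^np_j^\mu\,\psi(x_j/p_j)\le RW,\qquad\sum_{j:\,x_j<p_j/4}p_j^\mu\le W.\tag{3.3}$$
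The vector $p$ need not be feasible. It assigns a reference value $p_j$ and a weight $p_j^\mu$ to each variable. The second condition bounds the total weight of the variables that are well below their reference values.

**Lemma 3.1.** *If a window has size at most $W$, then $W\ge1/(8nR)$.*

*Proof.* We have $\beta-\alpha\ge5G$, so Lemma 2.1 gives $x,y\in S$ with $h(y)-h(x)\ge3G$. By (2.1), the faces $F(x)$ and $F(y)$ have no common vertex.

The point $x$ is a convex combination of at most $n+1$ vertices of $F(x)$, plus a nonnegative recession vector. Hence $x\ge z/(2n)$ for some vertex $z$ of $F(x)$. Since $z\notin F(y)$, there is an index $j$ with $y_j=0$ and $z_j>0$. Then $z_j\ge1$, so $x_j\ge1/(2n)$.

If $x_j<4p_j$, then (3.3) at $y$ gives $RW\ge p_j^\mu\ge(8n)^{-\mu}\ge1/(8n)$. Otherwise (3.3) at $x$ gives
$$RW\ge p_j^\mu\frac{x_j}{4p_j}\ge\frac{x_j^\mu}{4}\ge\frac1{8n}.\qquad\square$$

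On the other hand, a few additional inequalities always reduce the size.

**Theorem 3.1.** *Let the parameters be as in (3.1). If a window of depth $k\le K-5s-1$ has size at most $W$, then it contains a window of depth $k+5s+1$ and size at most $W/\sqrt R$.*

The proof is given in the next section. Applying the theorem repeatedly and then using Lemma 3.1, we obtain the following.

**Corollary 3.1.** *Let $\rho$ be a positive integer and let $K=1+\rho(5s+1)$. If there is a window of depth $1$ and size at most $W$, then $WR^{-\rho/2}\ge1/(8nR)$.*

## 4. Proof of Theorem 3.1

The proof has two parts. In (3.3), the variables that are far from their reference values may depend on $x$. Lemma 4.1 uses one inequality to confine them, up to a small error, to a fixed set $J$. Lemma 4.2 uses $5s$ inequalities to find better reference values on $J$.

**Lemma 4.1.** *Let $S$ be a window of depth $k<K$ and size at most $W$. There are a window $S'\subseteq S$ of depth $k+1$, a positive vector $\bar p$, and a set $J$ of indices such that every $x\in S'$ satisfies*
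$$\sum_{j\notin J}\bar p_j^\mu\,\psi(x_j/\bar p_j)\le\frac W{4R},\qquad\sum_{j\in J}\bar p_j^\mu\le21W,\qquad\sum_{j\in J}\bar p_j^\mu\,\frac{x_j}{\bar p_j}\le21W.\tag{4.1}$$

*Proof.* Take $p$ from (3.3), write $\omega_j=p_j^\mu$, and set
$$\Phi(x,y)=-\sum_j\omega_j\,\psi\!\left(\frac{x_j+y_j+p_j}{3p_j}\right).$$
Convexity and $\psi(1)=0$ give $-\frac23RW\le\Phi\le0$ on $S\times S$. Apply Lemma 2.2 with $H=RW$ to obtain $u$ and $v$.

The gradients of $\Phi$ in its two arguments coincide at $(u,v)$. Call this vector $w$. Since $\Phi$ is symmetric, we may suppose $w^\top v\le w^\top u$; otherwise exchange the roles of $(u,S_1)$ and $(v,S_2)$. Use the half-space $w^\top x\le w^\top u$, and let $S'=S_1$.

Put $z_j=u_j+v_j+p_j$. For $x\in S'$, put
$$r_j=\frac{x_j+v_j+p_j}{z_j}=1+\frac{x_j-u_j}{z_j}.$$
The identity $\psi(r')-\psi(r)-\psi'(r)(r'-r)=\sqrt r\,\psi(r'/r)$ and (2.2) give
$$\sum_j\omega_j\sqrt{\frac{z_j}{3p_j}}\;\psi(r_j)=\Phi(u,v)-\Phi(x,v)+w^\top(x-u)\le\frac{2RW}N.$$
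Since $z_j\ge p_j$ and $\mu\le1/2$, we have $z_j^\mu\le\omega_j\sqrt{z_j/p_j}$. Therefore
$$\sum_jz_j^\mu\,\psi(r_j)\le\frac{4W}{R^7}.\tag{4.2}$$

Define
$$J=\{j:u_j<p_j/4\ \text{ or }\ z_j>R^2p_j\},\qquad\bar p_j=\begin{cases}z_j&(j\in J),\\u_j&(j\notin J).\end{cases}$$

We first treat $j\notin J$. The formula $\psi(1+a)=a^2/(1+\sqrt{1+a})^2$ shows that
$$\psi(1+ca)\le4c^2\psi(1+a)\qquad\text{if }c\ge1\text{ and }1+ca\ge0.$$
Taking $a=r_j-1$ and $c=z_j/u_j\le4R^2$, we get $\psi(x_j/u_j)\le64R^4\psi(r_j)$. Also $u_j^\mu\le z_j^\mu$. By (4.2), the first sum in (4.1) is at most $256W/R^3\le W/(4R)$.

Next we treat $J$. If $z_j>R^2p_j$, then (3.2) gives
$$z_j^\mu\le\frac{\omega_j}R\,\frac{z_j}{p_j}\le\frac{12}R\,\omega_j\,\psi\!\left(\frac{z_j}{3p_j}\right).$$
These indices contribute at most $-12\Phi(u,v)/R\le8W$ to $\sum_{j\in J}z_j^\mu$. Every other index of $J$ has $u_j<p_j/4$ and $z_j^\mu\le R^{2\mu}\omega_j\le2\omega_j$. By (3.3) at $u$, they contribute at most $2W$. Thus $\sum_{j\in J}z_j^\mu\le10W$.

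Finally, $x_j/z_j\le r_j\le2+2\psi(r_j)$. So the third sum in (4.1) is at most $20W+8W/R^7\le21W$. □

**Lemma 4.2.** *Let $S$ be a window of depth $k\le K-5s$. Let $J$ be a set of indices, and suppose that positive numbers $V$ and $p_j$ $(j\in J)$ satisfy*
$$\sum_{j\in J}p_j^\mu\le V,\qquad\sum_{j\in J}p_j^\mu\,\frac{x_j}{p_j}\le V\quad(x\in S).$$
*Then there are a window $S'\subseteq S$ of depth $k+5s$ and positive numbers $p'_j$ $(j\in J)$ such that every $x\in S'$ satisfies*
$$\sum_{j\in J}(p'_j)^\mu\,\psi(x_j/p'_j)\le(5s+4)V,\qquad\sum_{j\in J:\,x_j<p'_j/4}(p'_j)^\mu\le\frac{2V}R.\tag{4.3}$$

*Proof.* Put $t=5s$, $\theta=R^{-3}$ and $\omega_j=p_j^\mu$. Write $\omega(T)=\sum_{j\in T}\omega_j$ and
$$\hat x_j=x_j+p_je^{-\Lambda}.$$
We search for the orders of magnitude of all the $\hat x_j$ simultaneously, in $t$ steps. Each step increases the depth by one.

Each $j\in J$ carries an estimate $q_j>0$ and a stage $i_j\in\{0,\dots,s\}$. Put $a_j=R^{i_j}$, and call $j$ *low at $x$* if $\hat x_j<q_je^{-a_j}$. Initially $q_j=p_j$ and $i_j=s$. After $\tau$ steps, every $x$ in the current window will satisfy
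$$\sum_{j\in J}\frac{\omega_j}{a_j}\,\frac{\hat x_j}{q_j}\le(2+\tau)V,\qquad\omega(\{j:j\text{ is low at }x\})\le\tau\theta V.\tag{4.4}$$
Both inequalities hold for $\tau=0$, when no index is low.

Let $J_+=\{j\in J:i_j\ge1\}$. For $T\subseteq J_+$, put $\Psi(T)=\sum_{j\in T}2^{i_j}\omega_j$. We measure progress by $\Psi(J_+)$, which is initially at most $RV$. We now describe one step.

*Choice of the inequality.* Define
$$\xi_j(x)=\hat x_j+q_je^{-2a_j},\qquad f(x)=\sum_{j\in J_+}\frac{\omega_j}{a_j}\ln\frac{\xi_j(x)}{q_j}.$$
We have $-2a_j\le\ln(\xi_j(x)/q_j)\le\hat x_j/q_j$. The first inequality in (4.4) is linear, so it holds on the convex hull of the current window. On that hull, therefore, $-2V\le f\le(2+t)V$.

Let $\Phi(x,y)$ be the maximum of $f$ on the segment $[x,y]$. Apply Lemma 2.2 with $H=(4+t)V$ to obtain $u$ and $v$, and let $z$ maximize $f$ on $[u,v]$. By the first order condition at $z$, both $u$ and $v$ lie in the half-space
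$$\nabla f(z)^\top(x-z)=\sum_{j\in J_+}\frac{\omega_j}{a_j}\left(\frac{\xi_j(x)}{\xi_j(z)}-1\right)\le0.\tag{4.5}$$
Let $S_1$ and $S_2$ be the windows obtained from it.

*Few variables drop in both windows.* Put
$$Z(x)=\{j\in J_+:\xi_j(x)<2e^{-a_j/R}\,\xi_j(z)\}.$$
We claim that
$$\omega(Z(x)\cap Z(y))\le\theta^2V\qquad(x\in S_1,\ y\in S_2).\tag{4.6}$$
By (2.2), some $\bar x\in[x,y]$ has $f(\bar x)\ge f(z)-2H/N$. This point also satisfies (4.5). With $r_j=\xi_j(\bar x)/\xi_j(z)$, we obtain
$$\sum_{j\in J_+}\frac{\omega_j}{a_j}\,(r_j-1-\ln r_j)\le\frac{2H}N.$$
Every term is nonnegative. Let $j\in Z(x)\cap Z(y)$ and $a=a_j/R\ge1$. Then $r_j<2e^{-a}<1$, so
$$r_j-1-\ln r_j\ge2e^{-a}-1-\ln2+a\ge\frac a{25}.$$
For the last inequality, note that the middle expression exceeds $0.04$ at $a=1$ and has derivative at least $1-2/e$ for $a\ge1$. It follows that
$$\omega(Z(x)\cap Z(y))\le\frac{50RH}N=\frac{50(4+5s)V}{R^7}\le\theta^2V,$$
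which proves (4.6).

*Choice of the window.* Start with $U=\emptyset$. As long as some $x\in S_1$ has $\omega(Z(x)\setminus U)>\theta V$, add $Z(x)$ to $U$. Since $\omega(J)\le V$, this happens at most $1/\theta$ times. The stopping condition and (4.6) then give
$$\omega(Z(x)\setminus U)\le\theta V\quad(x\in S_1),\qquad\omega(Z(y)\cap U)\le\theta V\quad(y\in S_2).$$
If $\Psi(U)\ge\Psi(J_+)/2$, take $S_2$ as the next window and set $T=U$. Otherwise take $S_1$ and set $T=J_+\setminus U$. In either case,
$$\Psi(T)\ge\tfrac12\Psi(J_+),\qquad\omega(Z(x)\cap T)\le\theta V\ \text{ on the next window}.\tag{4.7}$$

*Update.* Let $T'$ consist of the indices of $T$ that are low at neither $u$ nor $v$. For $j\in T'$, replace $q_j$ by $q_j^+=\xi_j(z)$ and decrease $i_j$ by one, so that $a_j$ becomes $a_j^+=a_j/R$. All other estimates and stages are unchanged.

We verify (4.4) on the next window. By (4.5), the new contribution of $T'$ to the first sum is at most
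$$R\sum_{j\in J_+}\frac{\omega_j}{a_j}\,\frac{\xi_j(x)}{\xi_j(z)}\le R\sum_{j\in J_+}\frac{\omega_j}{a_j}\le V.$$
The other indices contribute at most $(2+\tau)V$, as before.

For the second inequality, let $j\in T'$. Since $z\in[u,v]$ and $j$ is low at neither end, $q_j^+\ge\hat z_j\ge q_je^{-a_j}$. Hence $q_j^+e^{-a_j^+}\ge q_je^{-2a_j}$. If $j\notin Z(x)$, then
$$\hat x_j=\xi_j(x)-q_je^{-2a_j}\ge2q_j^+e^{-a_j^+}-q_je^{-2a_j}\ge q_j^+e^{-a_j^+},$$
so $j$ is not low at $x$ after the update. By (4.7), the low indices in $T'$ have weight at most $\theta V$. Those outside $T'$ have weight at most $\tau\theta V$, as before. Thus (4.4) holds with $\tau+1$.

*Progress.* Before the update, (4.4) at $u$ and $v$ gives $\Psi(T\setminus T')\le2Rt\theta V$. The update removes at least half of the contribution of each index of $T'$. Writing $\Psi_\tau$ for the value of $\Psi(J_+)$ after $\tau$ steps, we get from (4.7)
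$$\Psi_{\tau+1}\le\tfrac34\Psi_\tau+Rt\theta V.$$
Since $(3/4)^{5s}\le R^{-2}$, it follows that $\Psi_t\le V/R+4tV/R^2$.

Let $S'$ be the final window. For $x\in S'$, call $j$ *exceptional* if $i_j\ge1$ or $j$ is low at $x$. The exceptional indices have weight at most
$$\frac{\Psi_t}2+t\theta V\le\frac V{2R}+\frac{2tV}{R^2}+\frac{tV}{R^3}\le\frac VR.\tag{4.8}$$

*The new reference values.* Set $p'_j=\min\{p_j,q_j\}$ if $i_j=0$, and $p'_j=p_j$ otherwise. Then $(p'_j)^\mu\le\omega_j$. Since $a_j=1$ when $i_j=0$, we obtain from (3.2) and (4.4)
$$\sum_{j\in J}(p'_j)^\mu\psi(x_j/p'_j)\le\omega(J)+\sum_{j\in J}\omega_j\frac{x_j}{p_j}+\sum_{j:\,i_j=0}\omega_j\frac{\hat x_j}{q_j}\le(4+t)V.$$
This is the first inequality of (4.3).

Suppose that $x_j<p'_j/4$ and $j$ is not exceptional. Then $x_j+p_je^{-\Lambda}\ge q_j/e\ge p'_j/e$, which gives $p'_j<9e^{-\Lambda}p_j$. Consequently
$$(p'_j)^\mu\le9^\mu e^{-s}\omega_j\le\omega_j/R.$$
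Such indices contribute at most $V/R$ to the second sum in (4.3). The exceptional indices contribute at most $V/R$ by (4.8). □

*Proof of Theorem 3.1.* Apply Lemma 4.1. Then apply Lemma 4.2 to the resulting window, with the numbers $\bar p_j$ $(j\in J)$ and $V=21W$. As the new reference vector, use $\bar p_j$ for $j\notin J$ and $p'_j$ for $j\in J$.

By (4.1) and (4.3), the first sum in (3.3) is at most
$$\frac W{4R}+21(5s+4)W\le\sqrt R\,W=R\cdot\frac W{\sqrt R},$$
where we use $s\ge30$. Since $\psi\ge1/4$ on $[0,1/4]$, the indices outside $J$ contribute at most $W/R$ to the second sum in (3.3). That sum is therefore at most $43W/R\le W/\sqrt R$. □

## 5. Upper Bounds

We return to the quantity $D(m,n,\delta,\gamma)$ and choose $s$ and $K$.

**Theorem 5.1.** *There is an absolute constant $C$ such that, for all $m\ge2$, all $n$, and all $\gamma\ge\delta>0$,*
$$D(m,n,\delta,\gamma)\le m^{C\sqrt{\log_2(2+\log_m(\gamma/\delta))}}.$$

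*Proof.* Scale so that $\delta=1$ and $\gamma=\kappa$. Let $x^0$ and $x^1$ be two BFSs. Each has at most $m$ positive entries. Restrict $P$ to the face on which all variables outside their two supports vanish. A path in this face is a path in $P$. After deleting or adding variables that are identically zero, we may suppose that $n=2m$.

Put
$$L=\log_m\kappa,\qquad s=30+\left\lceil\sqrt{\log_2(2+L)}\right\rceil,$$
and use the parameters (3.1). Then $1/\mu=2^{s^2}/s\ge2^{(s-1)^2}\ge L$, so $\kappa^\mu\le m$. We show that the distance between $x^0$ and $x^1$ is at most $n^{535s}$, considering two cases.

Case 1: $R>n$. By (1.3), the distance is at most $n^{2+\log_2n}\le n^{2+s}$.

Case 2: $R\le n$. Set
$$\rho=\left\lceil\frac{10\log_2n}s\right\rceil,\qquad K=1+\rho(5s+1).$$
Since $s\le\log_2n$, we have $\rho\le11(\log_2n)/s$ and $K\le6s\rho\le66\log_2n$.

Suppose that $h(x^1)\ge\ell_1$. The polytope $Q=\{x\in P:\sum_jx_j\le n\kappa\}$ contains $x^0$ and $x^1$. Hence $Q$ and the interval $[0,\ell_1]$ define a window of depth $1$. With $p_j=\kappa$ for all $j$, the two sums in (3.3) are at most $2n\kappa^\mu$ and $n\kappa^\mu$. So this window has size at most $n^2$. Corollary 3.1 now gives
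$$\frac1{8n^2}\le\frac1{8nR}\le n^2R^{-\rho/2}\le n^{-3}.$$
This is impossible, because $n\ge R>8$. Therefore
$$h(x^1)<\ell_1\le10n(6N)^K\le10n\cdot n^{66(8s+3)}\le n^{535s}.$$

Finally, $n\le m^2$ and $s\le32\sqrt{\log_2(2+L)}$. The theorem follows with $C=35000$. □

The proof uses the upper bound $\gamma$ only for the entries of the two BFSs to be joined. Also, multiplying the variables by positive constants does not change the graph, so the ratio may be computed after any such scaling.

**Corollary 5.1.** *For $0<\varepsilon\le1$, put $c(\varepsilon)=C\sqrt{\log_2(2/\varepsilon)}+C^2/2$. Then, for $m\ge2$,*
$$D(m,n,\delta,\gamma)\le m^{c(\varepsilon)}\left(\frac\gamma\delta\right)^{\varepsilon}.$$

*Proof.* Let $L=\log_m\kappa$. From $2+L\le(2/\varepsilon)(1+\varepsilon L)$ and $\log_2(1+\varepsilon L)\le2\varepsilon L$, we get
$$C\sqrt{\log_2(2+L)}\le C\sqrt{\log_2(2/\varepsilon)}+C\sqrt{2\varepsilon L}\le c(\varepsilon)+\varepsilon L.$$
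Since $m^{\varepsilon L}=\kappa^\varepsilon$, the result follows from Theorem 5.1. □

For example, if all BFSs of (1.1) lie in $\{0,1,\dots,k\}^n$ with $k\ge1$, then the diameter is at most $m^{c(\varepsilon)}k^\varepsilon$. The next corollary treats systems of inequalities.

**Corollary 5.2.** *Let $n\ge2$, let $B\in\mathbb Z^{n\times d}$ have rank $d\ge1$, and let $g\in\mathbb Z^n$. Suppose that every square submatrix of $(B\ \ g)$ has determinant at most $\Delta$ in absolute value. If $\{y\in\mathbb R^d:By\le g\}$ is nonempty, then its diameter is at most*
$$n^{C\sqrt{\log_2(2+2\log_n\Delta)}}\le n^{c(\varepsilon/2)}\Delta^\varepsilon\qquad\text{for every }\varepsilon\in(0,1].$$

*Proof.* The map $y\mapsto x=g-By$ is an affine bijection from the polyhedron onto a set of the form (1.1) with at most $n$ equations. Let a vertex be determined by a set $I$ of $d$ independent rows. Its slack in a row $j\notin I$ is
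$$x_j=g_j-B_jB_I^{-1}g_I=\det\begin{pmatrix}B_I&g_I\\B_j&g_j\end{pmatrix}\Big/\det B_I.$$
Thus every positive slack lies in $[1/\Delta,\Delta]$. Apply Theorem 5.1 with $m=n$ and $\kappa=\Delta^2$, and use the estimate in the proof of Corollary 5.1 with $\varepsilon/2$. □

Our last corollary answers the question raised in the introduction.

**Corollary 5.3.** *Let $m\to\infty$, and let $\kappa=\gamma/\delta$ satisfy $\log_m\kappa\to\infty$ and $\kappa\le2^m-1$. Then*
$$M(m,2m,\delta,\gamma)=\kappa^{1+o(1)},\qquad D(m,2m,\delta,\gamma)=\kappa^{o(1)}.$$

*Proof.* We have $m=\kappa^{o(1)}$. The first statement is due to Kitahara and Mizuno: it follows from (1.2) and [7, Corollary 5.1]. For the second, put $L=\log_m\kappa$. Theorem 5.1 gives
$$0\le\log_\kappa D(m,2m,\delta,\gamma)\le\frac{C\sqrt{\log_2(2+L)}}L\longrightarrow0.\qquad\square$$

Lemma 2.1 uses edges in both directions, so our argument does not produce paths that are monotone for a given objective. Whether some pivoting rule attains the bound of Corollary 5.1 is left open.

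## References

[1] N. Bonifas, M. Di Summa, F. Eisenbrand, N. Hähnle, and M. Niemeier: On sub-determinants and the diameter of polyhedra. *Discrete & Computational Geometry*, **52** (2014), 102–115.

[2] D. Dadush and N. Hähnle: On the shadow simplex method for curved polyhedra. *Discrete & Computational Geometry*, **56** (2016), 882–909.

[3] F. Eisenbrand, N. Hähnle, A. Razborov, and T. Rothvoß: Diameter of polyhedra: limits of abstraction. *Mathematics of Operations Research*, **35** (2010), 786–794.

[4] F. Ekbatani, B. Natura, and L.A. Végh: Circuit imbalance measures and linear programming. arXiv:2108.03616 (2021).

[5] G. Kalai and D.J. Kleitman: A quasi-polynomial bound for the diameter of graphs of polyhedra. *Bulletin of the American Mathematical Society*, **26** (1992), 315–316.

[6] T. Kitahara and S. Mizuno: Klee-Minty's LP and upper bounds for Dantzig's simplex method. *Operations Research Letters*, **39** (2011), 88–91.

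[7] T. Kitahara and S. Mizuno: Lower bounds for the maximum number of solutions generated by the simplex method. *Journal of the Operations Research Society of Japan*, **54** (2011), 191–200.

[8] T. Kitahara and S. Mizuno: A bound for the number of different basic solutions generated by the simplex method. *Mathematical Programming*, **137** (2013), 579–586.

[9] P. Kleinschmidt and S. Onn: On the diameter of convex polytopes. *Discrete Mathematics*, **102** (1992), 75–77.

[10] J.-P. Labbé, T. Manneville, and F. Santos: Hirsch polytopes with exponentially long combinatorial segments. *Mathematical Programming*, **165** (2017), 663–688.

[11] D.G. Larman: Paths on polytopes. *Proceedings of the London Mathematical Society* (3), **20** (1970), 161–178.

[12] T. Liu, D. Ge, and Y. Ye: A curved-path refinement of the Kalai–Kleitman diameter bound. arXiv:2609.33434 (2026).

[13] H. Narayanan, R. Shah, and N. Srivastava: A spectral approach to polytope diameter. arXiv:2101.12198 (2021).

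[14] N. Sukegawa: An asymptotically improved upper bound on the diameter of polyhedra. *Discrete & Computational Geometry*, **62** (2019), 690–699.

[15] M.J. Todd: An improved Kalai–Kleitman bound for the diameter of a polyhedron. *SIAM Journal on Discrete Mathematics*, **28** (2014), 1944–1947.
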